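# The Memory–Approximation Trade-off in Multi-Agent Reinforcement Learning with Submodular Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a policy needs in cooperative multi-agent reinforcement learning with a monotone submodular reward. For $K$ agents with $S$ local states, an optimal policy is a table with $S^K$ rows per step, while Chen et al. (2026) obtain half of its value with a policy of polynomial size. We determine the trade-off between these two ends. With $S^{\gamma K}$ bits, the best worst-case approximation ratio is asymptotically
$$\rho(\gamma)=1-\gamma\lfloor 1/\gamma\rfloor(1-\gamma)^{\lfloor 1/\gamma\rfloor},$$
which rises from $1-1/e$ to $1$. It is attained by splitting the team into independent blocks of about $\gamma K$ agents. The matching lower bound is unconditional. It holds for every encoding of policies, even with unlimited planning time, centralized execution and exponentially many reward queries at run time. Beating $1-1/e$ by a constant takes $S^{\Omega(K)}$ bits or run-time queries, even for identical agents with two actions.

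## 1 Introduction

Chen, Qian, Xing, Zhou and Crawford [7] introduced Multi-Agent Reinforcement Learning with Submodular Rewards (MARLS). In this model, $K$ agents move independently and share a reward with diminishing returns. Since a table for the joint policy is exponentially large, they work with *decomposable* policies, in which each agent reads only its own state. Their greedy algorithm finds a decomposable policy that earns half of the optimal value, up to sampling error.

A table is only one way to store a policy. A team could use a neural network, a coordination graph, or a planner that consults the reward after seeing the joint state. One might hope that submodularity lets some such representation be both small and nearly optimal.

The known barriers leave this possibility open. The hardness result in [7] concerns one step from a fixed state, where the optimal policy is a list of $K$ actions. That list is hard to find but easy to store. Fujii [11] shows that agents who see only their own states can be held to $1-1/e$ of the optimum. On his instance, however, a central controller does optimally by computing a matching.

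We prove that no representation compresses better, in the worst case, than dividing the team into blocks. Our contributions are the following.

1. In Section 4.1, we show that independent blocks of at most $\gamma K$ agents achieve the ratio $\rho(\gamma)-o(1)$ at every horizon. For identical agents, it suffices to run the greedy algorithm of [7] on blocks.
2. In Section 4.2, we prove our main result: no controller with $S^{\gamma K}$ bits guarantees more than $\rho(\gamma)+\epsilon$. The proof hides exponentially many near-optimal joint actions in one submodular function on a ground set of polynomial size.
3. In Section 4.3, we derive an exponential lower bound for two actions. We also show that learners with limited memory and oracle access have linear $\alpha$-regret above the curve, however many episodes they are given.

| Memory in bits | polynomial, up to $S^{o(K)}$ | $S^{K/3}$ | $S^{K/2}$ | $S^{3K/4}$ | $S^{K}$ |
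|---|---|---|---|---|---|
| Best asymptotic ratio | $1-1/e$ | $19/27$ | $3/4$ | $13/16$ | $1$ |

## 2 Related Work

### 2.1 Multi-Agent Reinforcement Learning

Kumar et al. [14] studied decentralized planning with submodular rewards. Chen et al. [7] compete with the centralized optimum and treat unknown dynamics. Zolfimoselo et al. [17] extend their planning guarantee to trajectory rewards. Wang et al. [16] use subteams of bounded size for agents that interact locally.

The closest result is Fujii's [11]. For one-shot problems with independent types, he shows that local strategies obtain exactly $1-1/e$ of the optimum in the worst case, using the correlation gap [1]. The left endpoint of our Theorem 1 is the multi-step form of his guarantee. His impossibility result restricts what agents observe, whereas ours allows them to observe everything.

Allender et al. [2] rule out small near-optimal policies for general factored MDPs under a complexity assumption. Our bound is information-theoretic, uses independent dynamics, and identifies the exponent of the memory.

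### 2.2 Lower Bounds for Submodular Maximization

Nemhauser and Wolsey [15] prove the $1-1/e$ oracle barrier by hiding one good set, which a controller could simply store. Feige and Jozeph [9] study demand queries after preprocessing and prove limitations unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Balcan and Harvey [3] and Dobzinski and Vondrák [8] plant superpolynomially many sets in one submodular function. We take the idea of planting from these works. To obtain an exact curve, we need a construction that also determines the value of combining large pieces of several planted sets.

The random labels in Theorem 1 follow the random colors of Golovin, Krause and Streeter [12]. Our union bound over memory contents is the usual direct-product approach to time–space lower bounds [4, 5].

## 3 Preliminaries

### 3.1 Multi-Agent MDP with Submodular Reward

We use the model of [7]. An instance $M$ has $K\ge2$ agents, a horizon $H$, a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, and a fixed initial joint state. At step $h$, agent $i$ moves according to $P_{i,h}(\cdot\mid s_h^i,a_h^i)$, independently of the others. The team receives
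$$f\big(\{(s_h^1,a_h^1),\dots,(s_h^K,a_h^K)\}\big),$$
where $f:2^{\mathcal S\times\mathcal A}\to[0,1]$ is monotone and submodular and is given by a value oracle.

We write $V^\pi$ for the expected total reward of a policy $\pi$, and $V^*$ for that of an optimal joint policy $\pi^*$. The agents are *identical* if they have the same initial state and transition kernels. We write $X+y$ for $X\cup\{y\}$ and $x_+$ for $\max\{x,0\}$.

### 3.2 Policies with Bounded Memory

**Definition 1 (Controller).** Fix $K,S,A,H$. A *$(B,Q)$-controller* is a procedure $C$, chosen before the reward is known. It receives the transition model, a string $\sigma$ of $\lfloor B\rfloor$ bits and a random seed $\omega$, and is otherwise deterministic. At each step it sees the entire joint history and selects a joint action. It makes at most $Q$ oracle calls per episode, where observing a reward counts as one call. Its value on $M$ is
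$$V^C=\mathbb E_\omega\Big[\max_\sigma V^{C(\sigma,\omega)}\Big].$$

The maximum means that $\sigma$ is written by a planner who knows the instance and the seed and has unlimited time. Computation during the episode is also unlimited. Any policy class whose parameters occupy $B$ bits gives a $(B,0)$-controller.

By extending $C$ arbitrarily, we may assume that it respects its budget and returns actions on every sequence of oracle answers, including inconsistent ones.

## 4 Main Results

We first give policies that attain the curve $\rho$, then show that it cannot be exceeded, and finally turn to binary actions and learning.

### 4.1 Block Policies

**Definition 2 (Block policy).** An *$m$-block policy* partitions the agents into blocks of size at most $m$. Each block follows a Markov policy that reads only the states of its members, and different blocks act independently.

The $1$-block policies are the decomposable policies. A deterministic $m$-block policy, including its partition, occupies at most
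$$K\big(HS^m\lceil\log_2A\rceil+\lceil\log_2K\rceil\big)\ \text{ bits}.\tag{1}$$

Algorithm 1 is the greedy method of [7], with exact expected rewards and with each block treated as one agent.

> **Algorithm 1: Block Greedy**
>
> 1. Split the agents into blocks $I_1,\dots,I_J$, all of size $m$ except possibly the last.
> 2. For $j=1,\dots,J$:
>    - Let $Y_h$ be the random set of state-action pairs played at step $h$ by blocks $1,\dots,j-1$.
>    - By backward induction, give $I_j$ an optimal deterministic policy for the rewards $\mathbb E f\big(Y_h\cup\{(s^i,a^i)\}_{i\in I_j}\big)$.
> 3. Return the resulting block policy.

**Theorem 1.** *Let $m\in[K]$.*

*(i) Every instance has a deterministic $m$-block policy $\pi$ with*
$$V^\pi\ge\max\Big\{1-\frac1e,\ \rho\Big(\frac mK\Big)-3\sqrt{\frac{\ln K}{K}}\Big\}\,V^*.$$

*(ii) If the agents are identical, Algorithm 1 returns a policy with $V^\pi\ge\rho(m/K)V^*$.*

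The proof is in Appendix A. A block holding a fraction $x$ of the agents closes a fraction $x$ of the remaining gap to $V^*$. Blocks with fractions $x_1,\dots,x_J$ therefore achieve $1-\prod_j(1-x_j)$. The largest value of this expression subject to $x_j\le\gamma$ is $\rho(\gamma)$. Part (i) concerns existence and makes no claim about planning time.

### 4.2 Lower Bound for Known $P$

Our lower bound uses very simple dynamics: at every step, each agent jumps to a uniformly random state. All the difficulty lies in the reward.

**Technical Overview.** For every set $Z$ of $K$ states, we draw a secret action for each state in $Z$. This gives a planted set $O_Z$ of state-action pairs. An unrestricted policy plays a planted set that fits the current states and earns almost $1$. The analysis has two components.

**Part I: The value of partial knowledge.** A played set $X$ should be worth about $1-\prod_Z(1-|X\cap O_Z|/K)$. However, each element lies in exponentially many planted sets, so small intersections must be ignored. Ignoring them breaks submodularity on pairs of elements shared by two planted sets. We repair this with a correction term that has large second differences on exactly the pairs that need them, while all its first differences are small.

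**Part II: What a controller can know.** We run the controller on every joint state. With high probability, all these runs together find only about $B$ planted sets. When $B\le S^{\gamma K}$, a random joint state shares little more than $\gamma K$ states with any of them. The controller can thus only combine pieces of about that size, and Part I limits its reward to about $\rho(\gamma)$.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $c=\lceil18/\epsilon\rceil$. Suppose that*
$$K\ge c,\qquad S>K^c,\qquad A\ge S^{64c^9},\qquad H\ge2,\qquad \gamma\in[1/K,1].$$
*For every $(B,Q)$-controller $C$ with $B\le S^{\gamma K}$ and $Q\le A^{K/(2c)}$, there is an instance with identical agents such that $V^*\ge(H-1)/2$ and*
$$V^C\le(\rho(\gamma)+\epsilon)\,V^*.$$

The proof is in Appendix B. For fixed $\epsilon$, both $S$ and $A$ can be polynomial in $K$.

To combine the two theorems, let $\mathrm{Ratio}(B,Q)=\sup_C\inf_M V^C/V^*$. Here $C$ ranges over $(B,Q)$-controllers, and $M$ over instances with the given $K,S,A,H$ and $V^*>0$.

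**Corollary 1 (The trade-off).** *For every $\gamma\in(0,1]$ and $\epsilon\in(0,1)$ there is an integer $\kappa$ such that, for all large $K$, with $S=K^\kappa$, $A=S^\kappa$ and $2\le H\le S$,*
$$\rho(\gamma)-\epsilon\ \le\ \mathrm{Ratio}(S^{\gamma K},0)\ \le\ \mathrm{Ratio}(S^{\gamma K},S^K)\ \le\ \rho(\gamma)+\epsilon.$$

As $\gamma\to0$, this shows that the policy class of [7] is asymptotically optimal among all representations of size $S^{o(K)}$, including centralized ones. Within that size, their factor $1/2$ can be raised to $1-1/e$ and no further. At the other end, $\rho(\gamma)=1-\gamma(1-\gamma)$ for $\gamma\ge1/2$. A ratio tending to $1$ therefore requires $S^{(1-o(1))K}$ bits, essentially the whole table.

Two qualifications apply. First, the exact curve is proved for action spaces that are polynomially larger than the state space, and we do not determine it for constant $A$. Second, the hard rewards have no short description. This is necessary for an unconditional bound, because a controller that can store $f$ can recompute $\pi^*$.

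### 4.3 Two Actions and Online Learning

The exponential cost of beating $1-1/e$ does not depend on having many actions.

**Corollary 2 (Two actions).** *For every $\epsilon\in(0,1)$ there is $\beta>0$ with the following property. For all large $K$ there are $S=K^{O_\epsilon(1)}$, with $S>K$, and $H=O_\epsilon(\log K)$ such that, for $A=2$, every $(S^{\beta K},S^{\beta K})$-controller satisfies $V^C\le(1-1/e+\epsilon)V^*$ on some instance with identical agents and $V^*\ge 1/2$.*

For learning, Chen et al. [7] use the $\alpha$-regret $\mathcal R_{T,\alpha}=\sum_{k=1}^T(\alpha V^*-V^{\pi^k})$, where $\pi^k$ is the policy of episode $k$. One-step hardness does not limit $\alpha$ as $T\to\infty$. When $H=1$, a learner can try one joint action per episode, remember the best, and eventually play optimally. Theorem 2 gives an obstruction that persists for all $T$.

**Corollary 3 (Linear regret).** *Take parameters as in Theorem 2. Consider a learner that carries at most $S^{\gamma K}$ bits from one episode to the next and makes at most $A^{K/(2c)}$ oracle calls per episode. It may know the transition model and the episode number. For every $T$ there is an instance on which, for all $\alpha\ge\rho(\gamma)+\epsilon$,*
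$$\mathbb E\,\mathcal R_{T,\alpha}\ge\big(\alpha-\rho(\gamma)-\epsilon\big)\frac{(H-1)T}{2}.$$

Thus, for any constant $\alpha>1-1/e$, sublinear $\alpha$-regret is impossible when memory and per-episode queries are polynomial in $K,S,A,H$. Both corollaries are proved in Appendix C.

## Impact Statement

This work is theoretical. Its bounds describe worst-case rewards and do not predict how compact policies perform on a particular application.

# Appendix

Two elementary facts used throughout, Lemmas 6 and 7, are proved in Appendix D.

## A Appendix for Section 4.1

We first show that a block can imitate its own part of $\pi^*$ without seeing the other agents. The argument is that of Derman and Strauch [6].

**Lemma 1.** *For every $I\subseteq[K]$ there is a Markov policy $\pi_I$ for the agents in $I$, reading only their states, under which $(\mathbf s_h^I,\mathbf a_h^I)$ has the same law as under $\pi^*$ for each $h$.*

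*Proof.* Set $\pi_{I,h}(\mathbf a\mid\mathbf s)=\Pr_{\pi^*}[\mathbf a_h^I=\mathbf a\mid\mathbf s_h^I=\mathbf s]$, with an arbitrary choice on states of probability zero. The initial states agree. If the laws of $\mathbf s_h^I$ agree, so do those of $(\mathbf s_h^I,\mathbf a_h^I)$. In both processes, $\mathbf s_{h+1}^I$ is then drawn from $\prod_{i\in I}P_{i,h}$. The claim follows by induction. ∎

**Lemma 2.** *Give each agent an independent label, equal to $j\in[J]$ with probability $x_j$. Let $I_j$ be the set of agents with label $j$, and let $\pi$ run the policies $\pi_{I_j}$ independently. Then*
$$\mathbb E\,V^\pi\ge\Big(1-\prod_j(1-x_j)\Big)V^*.$$

*Proof.* Fix a step $h$, and let $v$ be the expected reward of $\pi^*$ at that step. Take $J$ independent runs of $\pi^*$, and let $o_i^j$ be the state-action pair of agent $i$ at step $h$ in run $j$. The function
$$g(U)=f(\{o_i^j:(i,j)\in U\})$$
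is monotone and submodular on $[K]\times[J]$. By Lemma 1, the expected reward of $\pi$ at step $h$ is $\mathbb E g(U)$ for $U=\{(i,j):i\in I_j\}$.

Let $U'$ contain each $(i,j)$ independently with probability $x_j$. Write $U_i$ and $U_i'$ for the parts of $U$ and $U'$ in row $i$. For any fixed $Y$, submodularity gives
$$\mathbb E g(Y\cup U_i')\le g(Y)+\sum_jx_j\big[g(Y+(i,j))-g(Y)\big]=\mathbb E g(Y\cup U_i).$$
The rows are independent, so replacing them one at a time yields $\mathbb Eg(U)\ge\mathbb Eg(U')$.

Let $v_j$ be the expected value of $g$ on the first $j$ columns of $U'$. Lemma 7 gives $v_j\ge(1-x_j)v_{j-1}+x_jv$. Since $v_0\ge0$, we obtain $v-v_J\le v\prod_j(1-x_j)$. Summing over $h$ proves the lemma. ∎

**Proof of Theorem 1.** (i) In Lemma 2, let $p$ be the probability that some block has more than $m$ agents. Every policy has value at most $V^*$, so some $m$-block policy has value at least
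$$\Big(1-\prod_j(1-x_j)-p\Big)V^*.\tag{2}$$
When the other blocks are fixed, a block faces an ordinary finite-horizon MDP. We can therefore make the blocks deterministic one at a time without lowering the value.

First take $x_j=1/J$. Then $p\le\binom K2/J$, and (2) tends to $(1-1/e)V^*$ as $J\to\infty$. There are finitely many deterministic block policies, so one of them achieves $1-1/e$.

Next let $\gamma=m/K$, $\delta=\sqrt{\ln K/K}$ and $\gamma'=\gamma-\delta$. Note that $\delta\ge1/K$. If $\gamma'<1/K$, Lemma 6 gives $\rho(\gamma)\le1-1/e+2\delta$, and we are done.

Otherwise, use $\lfloor1/\gamma'\rfloor$ labels of probability $\gamma'$ and one label for the remaining probability. There are at most $K+1$ labels. By Hoeffding's inequality [13], each block exceeds size $m$ with probability at most $e^{-2\delta^2K}=K^{-2}$. Hence $p\le2/K$. By Lemma 6, the factor in (2) is at least $\rho(\gamma')-2/K\ge\rho(\gamma)-3\delta$.

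(ii) Let $x_j=|I_j|/K$, and let $v_j$ be the expected total reward of the first $j$ blocks alone. Draw a uniformly random set $I$ of $|I_j|$ agents. Because the agents are identical, block $I_j$ can run $\pi_I$. By Lemmas 1 and 7, applied at each step, this gives expected total reward at least $(1-x_j)v_{j-1}+x_jV^*$.

The best response chosen by Algorithm 1 does at least as well. Since $v_0\ge 0$,
$$V^*-v_J\le V^*\prod_j(1-x_j)=(1-\rho(m/K))V^*.\qquad∎$$

## B Appendix for Section 4.2

We use the parameters of Theorem 2, so $K\ge c\ge19$. Set
$$t=\lceil K/c\rceil,\qquad d=\frac{K}{16c^9},\qquad\lambda=1-\frac1K.$$

### B.1 Key Lemma

Let $\mathcal O$ be a finite indexed family of $K$-element subsets of a finite set $E$. For $X\subseteq E$ and $O\in\mathcal O$, write $k_O=|X\cap O|$ and $u_O=(k_O-2t)_+$. Define
$$W(X)=\lambda^{|X|}\prod_{O\in\mathcal O}\lambda^{-u_O}\Big(1-\frac{u_O}K\Big),$$
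$$R(X)=\frac1{t^4}\sum_{\{O,O'\}}(k_O-t)_+\,(k_{O'}-t)_+\binom{|X\cap O\cap O'|}{2},$$
$$F(X)=1-W(X)+\frac{2|X|}{cK}-R(X).$$
The sum is over unordered pairs of distinct members. Here $1-W$ is the main term and $R$ is the correction that restores submodularity. The linear term preserves monotonicity. Finally, let
$$f_{\mathcal O}(X)=\begin{cases}\min\{1,F(X)\}&\text{if }|X|\le cK,\\1&\text{otherwise.}\end{cases}$$

Say that $X$ *hits* $O$ if $|X|\le cK$ and $k_O>t$. Directly from the definitions,
$$f_{\mathcal O}(X)=f_{\mathcal O'}(X)\quad\text{whenever }\mathcal O'\subseteq\mathcal O\text{ contains every member hit by }X.\tag{3}$$
This identity needs no assumption on the family.

**Lemma 3 (Planting).** *Suppose that any two members of $\mathcal O$ share at most $d$ elements. Then $f_{\mathcal O}$ is monotone and submodular, takes values in $[0,1]$, and vanishes on $\emptyset$. Moreover:*

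*(a) If $X\subseteq O\in\mathcal O$, then $f_{\mathcal O}(X)\ge(|X|-2t)/K$.*

*(b) If $|X|\le K$ and $k_O\le\gamma K+2t$ for every $O$, then $f_{\mathcal O}(X)\le\rho(\gamma)+2/c$.*

*Proof.* In Steps 1–3, all sets have size at most $2cK$.

**Step 1: Few members have large intersections.** Let $L=4c^2$, so that $Ld\le t$. If $L$ members had $k_O>t$, inclusion–exclusion would give
$$|X|>Lt-\binom L2d\ge\frac{Lt}2\ge2cK,$$
a contradiction. So fewer than $L$ members have $k_O>t$.

**Step 2: $F$ is monotone.** Add an element $y\notin X$. In each summand of $R$, the first two factors are at most $K$ and each grows by at most $1$. The third factor is at most $d^2/2$ and grows by at most $d$. The summand therefore grows by at most $Kd^2+K^2d\le2K^2d$. By Step 1, fewer than $L^2/2=8c^4$ summands are nonzero at $X+y$. Hence
$$0\le R(X+y)-R(X)\le\frac{16c^4K^2d}{t^4}\le\frac1{cK}.\tag{4}$$

Put $D_O=K-u_O$, and call $O$ *active* if $k_O\ge2t$. All factors of $W$ are positive, and
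$$\frac{W(X+y)}{W(X)}=\lambda\prod_{O\ni y,\ O\text{ active}}\frac{1-1/D_O}{\lambda}.\tag{5}$$
Each factor in the product is at most $1$, since $D_O\le K$. Thus $W$ is decreasing and $0<W\le W(\emptyset)=1$. Together with (4), this shows that $F$ is increasing, that $F(\emptyset)=0$, and that
$$1-W(X)+\frac{|X|}{cK}\le F(X)\le1-W(X)+\frac{2|X|}{cK}.\tag{6}$$

**Step 3: $F$ is submodular.** Fix distinct $y,y'\notin X$, and write
$$\partial^2g=g(X+y+y')-g(X+y)-g(X+y')+g(X).$$
We must show that $\partial^2W+\partial^2R\ge0$.

Let $\mathcal J$ be the set of members that are active at $X$ and contain both $y$ and $y'$, and let $r=|\mathcal J|$. Put $\mu=W(X+y)/W(X)$ and $\mu'=W(X+y')/W(X)$. Applying (5) twice gives
$$\frac{W(X+y+y')}{W(X)}=\mu\mu'\prod_{O\in\mathcal J}\Big(1-\frac1{(D_O-1)^2}\Big).$$
A member that first becomes active at $X+y$ has $D_O=K$ there, so its factor in (5) is $1$ and it does not affect this identity. Consequently,
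$$\frac{\partial^2W}{W(X)}\ge(1-\mu)(1-\mu')-\mu\mu'\sum_{O\in\mathcal J}\frac1{(D_O-1)^2}.\tag{7}$$

There are three cases.

- If $r=0$, the right side of (7) is nonnegative.
- If $\mathcal J=\{O\}$, then (5) gives $\mu,\mu'\le1-1/D_O$. Both $(1-\mu)/\mu$ and $(1-\mu')/\mu'$ are then at least $1/(D_O-1)$, so the right side is again nonnegative.
- If $r\ge2$, each $O\in\mathcal J$ has $k_O\le K-2$, so $D_O-1>2t$. Hence $\partial^2W\ge-r/(4t^2)$.

We now bound $\partial^2R$. Let $g$ and $\tilde g$ be nonnegative, nondecreasing and supermodular. Let $a,b$ be the increments of $g$ at $X$ in the directions $y,y'$, and let $\tilde a,\tilde b$ be those of $\tilde g$. Expanding the product gives
$$\partial^2(g\tilde g)=a\tilde b+b\tilde a+\tilde g(X+y+y')\,\partial^2g+(g(X)+a+b)\,\partial^2\tilde g\ \ge\ g(X)\,\partial^2\tilde g.\tag{8}$$
In particular, this class of functions is closed under products. Each factor in $R$ belongs to the class, being a nonnegative, nondecreasing, convex function of a count. So every summand of $R$ is supermodular, which settles the cases $r\le1$.

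For a pair $\{O,O'\}\subseteq\mathcal J$, apply (8) with $g=(k_O-t)_+(k_{O'}-t)_+$ and with $\tilde g$ the binomial factor. Here $g(X)\ge t^2$ and $\partial^2\tilde g=1$. For $r\ge2$, it follows that
$$\partial^2R\ge\binom r2\frac1{t^2}\ge\frac r{2t^2}\ge-\partial^2W.$$

**Step 4: Truncation.** By (6), $F(X)\ge1$ whenever $cK\le|X|\le2cK$. Hence $f_{\mathcal O}=\min\{1,F\}$ on all sets of size at most $2cK$, and $f_{\mathcal O}$ is monotone with values in $[0,1]$.

If $f_{\mathcal O}$ equals $1$ at $X+y$ or at $X+y'$, monotonicity gives $\partial^2f_{\mathcal O}\le0$. Otherwise $|X|<cK$, and $f_{\mathcal O}=F$ at $X$, $X+y$ and $X+y'$. Then $\partial^2f_{\mathcal O}\le\partial^2F\le0$. So $f_{\mathcal O}$ is submodular on all of $2^E$.

**Step 5: The two value bounds.** Each factor $\lambda^{-u}(1-u/K)$ is at most $1$ by Bernoulli's inequality. If $X\subseteq O$, this gives
$$W(X)\le\lambda^{|X|-u_O}(1-u_O/K)\le1-u_O/K.$$
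Part (a) now follows from (6).

For (b), suppose that $r$ members have $k_O>2t$. By Step 1, $r<L$. By inclusion–exclusion, their counts $k_O$ sum to at most $|X|+\binom r2d\le K+rt$. Thus $u:=\sum_Ou_O\le K$, and
$$W(X)\ge\Big(1-\frac1K\Big)^{K-u}\prod_O\Big(1-\frac{u_O}K\Big).$$
The right side has the form $\prod_j(1-x_j)$ with $\sum_jx_j=1$ and $0\le x_j\le\gamma$. By Lemma 6, it is at least $1-\rho(\gamma)$. Part (b) follows from (6). ∎

### B.2 The Hard Instance and High Probability Events

Let $n=S-1\ge K^c$ and $\mathcal S=\{s_0\}\cup[n]$. All agents start at $s_0$. At every step, whatever its action, each agent moves to an independent uniform state in $[n]$.

For every $K$-element set $Z\subseteq[n]$ and every $s\in Z$, draw $w_Z(s)\in\mathcal A$ independently and uniformly. Put
$$E=[n]\times\mathcal A,\qquad O_Z=\{(s,w_Z(s)):s\in Z\},\qquad\mathcal O=(O_Z)_Z.$$
The reward is $f(X)=f_{\mathcal O}(X\cap E)$, so we may regard all queries as subsets of $E$. There are at most $S^K$ planted sets. Let $\mathcal E$ be the event that any two of them share at most $d$ elements. On $\mathcal E$, Lemma 3 shows that we have a valid instance.

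**Lemma 4.** $\Pr[\mathcal E]\ge1/2$.

*Proof.* For $Z\ne Z'$, the maps $w_Z$ and $w_{Z'}$ agree at each common state independently with probability $1/A$. They agree at more than $d$ states with probability at most $2^KA^{-d}\le2^KS^{-4K}$. A union bound over at most $S^{2K}$ pairs completes the proof. ∎

The next lemma refers to the unconditioned distribution of $w$.

**Lemma 5 (Discovery).** *Let $p=2^{cK}A^{-K/c}$. A fixed deterministic procedure making at most $N$ adaptive queries to $f_{\mathcal O}$ hits at least $\ell$ different planted sets with probability at most $(NS^Kp)^\ell$.*

*Proof.* A fixed set $X$ hits a given $O_Z$ with probability at most $p$. Indeed, if $|X|\le cK$, then $X$ has at most $2^{cK}$ subsets of size $t+1$, and each lies in $O_Z$ with probability at most $A^{-(t+1)}$.

Call $(j_1,Z_1),\dots,(j_\ell,Z_\ell)$ a *schedule* if $1\le j_1\le\dots\le j_\ell\le N$ and the $Z_r$ are distinct. There are at most $(NS^K)^\ell$ schedules. For a fixed schedule, define a simulated run in which query $j$ is answered using only the subfamily $\{O_{Z_r}:j_r\le j\}$. The schedule *succeeds* if, in this run, query $j_r$ is made and hits $O_{Z_r}$ for every $r$.

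In the simulated run, query $j_r$ is determined by $w_{Z_1},\dots,w_{Z_{r-1}}$. The first $r-1$ hitting events are determined by these variables too. Since $w_{Z_r}$ is independent of them, the schedule succeeds with probability at most $p^\ell$.

Now suppose that the real run hits at least $\ell$ planted sets. Order them by the first query that hits them, breaking ties in a fixed way. The first $\ell$, together with those query indices, form a schedule. Every planted set hit by a query $j<j_\ell$ appears in this schedule with $j_r\le j$. By (3) and induction, the real and simulated runs ask the same first $j_\ell$ queries. So this schedule succeeds, and a union bound over schedules proves the lemma. ∎

### B.3 Proof of Main Theorem

**The optimal value.** Assume $\mathcal E$. At each step $h\ge2$, choose a set $Z$ containing all occupied states, and let an agent in state $s$ play $w_Z(s)$. The played set is a subset of $O_Z$ whose expected size is at least $K-\binom K2/n\ge K-1$. By Lemma 3(a), and since $t\le K/c+1$ and $K\ge c$,
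$$V^*\ge(H-1)\frac{K-1-2t}{K}\ge(H-1)\Big(1-\frac5c\Big).\tag{9}$$
In particular, $V^*\ge(H-1)/2$.

**The controller finds few planted sets.** The state sequence is independent of $w$ and is not affected by the actions. Fix the seed $\omega$, a step $h\ge2$, and the joint states before step $h$. Let $X(\sigma,\mathbf s)$ be the set that $C(\sigma,\omega)$ plays at step $h$ when the joint state there is $\mathbf s$.

For each $\sigma$, consider the following deterministic procedure. For every $\mathbf s\in[n]^K$, it simulates the controller through step $h$ and then queries $X(\sigma,\mathbf s)$. It makes at most $N=n^K(Q+1)$ queries. Since $2^c<S$,
$$NS^Kp\le2S^{2K}2^{cK}A^{-K/(2c)}\le2S^{3K-32c^8K}\le\frac12.$$

Take $\ell=\lfloor B\rfloor+c$. Let $\mathcal G$ be the event that, for every $\sigma$, this procedure hits fewer than $\ell$ planted sets. Lemma 5 and a union bound over $\sigma$ give $\Pr[\neg\mathcal G]\le2^{-c}$. By Lemma 4,
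$$\Pr[\neg\mathcal G\mid\mathcal E]\le2^{1-c}\le1/c.\tag{10}$$

**The sets it finds rarely fit the state.** Fix $w\in\mathcal E\cap\mathcal G$ and any $\sigma$, and draw $\mathbf s$ uniformly. Suppose that $X(\sigma,\mathbf s)$ violates the hypothesis of Lemma 3(b). Then it contains more than $\gamma K+2t$ elements of some $O_Z$. This $O_Z$ is among the fewer than $\ell$ sets hit by the procedure, a list that does not depend on $\mathbf s$. Also, more than $\gamma K+2t$ agents have their states in $Z$.

For a fixed $Z$, the last event is impossible if $\gamma K+2t\ge K$. Otherwise, since $n\ge K^c$, its probability is at most
$$2^K(K/n)^{\gamma K+2t}\le(2K)^Kn^{-\gamma K-2K/c}\le(2/K)^Kn^{-\gamma K}.$$
We have $c\le S\le S^{\gamma K}$, and so $\ell\le2S^{\gamma K}\le2^{K+1}n^{\gamma K}$. The hypothesis of Lemma 3(b) therefore fails with probability at most $2(4/K)^K\le1/c$. Since $f\le1$, on $\mathcal E\cap\mathcal G$ we obtain
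$$\max_\sigma\mathbb E_{\mathbf s}\,f(X(\sigma,\mathbf s))\le\rho(\gamma)+3/c.\tag{11}$$

**Final assembly.** The reward at step $1$ is zero. In the definition of $V^C$, moving the maximum over $\sigma$ inside the sum over steps and inside the expectation over earlier states can only increase the value. Hence (10) and (11) give
$$\mathbb E_w[V^C\mid\mathcal E]\le(H-1)\big(\rho(\gamma)+4/c\big).$$
Choose $w\in\mathcal E$ for which $V^C$ is at most this bound. By (9),
$$\frac{V^C}{V^*}\le\frac{\rho(\gamma)+4/c}{1-5/c}\le\rho(\gamma)+\frac9{c-5}\le\rho(\gamma)+\frac{18}{c}\le\rho(\gamma)+\epsilon.$$
This proves Theorem 2. ∎

### B.4 Proof of Corollary 1

Take $\kappa=64c^9$. Then $S^K\le A^{K/(2c)}$, and Theorem 2 gives the last inequality for large $K$. The middle inequality is immediate.

For the first, let $m=\lfloor\gamma K\rfloor-3$. For large $K$, the size (1) is at most $S^{m+3}\le S^{\gamma K}$. Use the controller that reads $\sigma$ as a deterministic $m$-block policy. By Theorem 1 and Lemma 6, its ratio is at least $\rho(\gamma)-4/K-3\sqrt{\ln K/K}$. ∎

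## C Appendix for Section 4.3

**Proof of Corollary 2.** Apply Theorem 2 with accuracy $\epsilon/2$, $\gamma=\epsilon/2$ and horizon $2$. Let the number of states $S_0$ be the least power of two above $K^c$, and let the number of actions be $A_0=S_0^{64c^9}=2^b$. Identify actions with $b$-bit strings.

We build an instance in which an agent spells out its action one bit at a time. Its states are $s_0$ and the pairs $(s,z)$, where $s\in[S_0-1]$ and $z$ is a binary string of length less than $b$.

- From $s_0$, the agent moves to $(s,\text{empty string})$ with $s$ uniform.
- When $|z|<b-1$, action $a\in\{0,1\}$ appends $a$ to $z$.
- When $|z|=b-1$, the pair $((s,z),a)$ is identified with the original pair $(s,za)$.

The reward is the original function applied to the identified pairs, and it ignores all others. It is thus monotone and submodular. The new instance has $H=b+1=O_\epsilon(\log K)$ and $K<S\le S_0^{64c^9+1}$.

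A controller for the new instance yields one for the original, with the same memory, query count and value. Once it sees the random states, it simulates the whole new episode and plays the strings that were spelled out. The two optimal values are also equal.

Set $\beta=\epsilon/(2(64c^9+1))$. Then $S^{\beta K}\le S_0^{\gamma K}\le A_0^{K/(2c)}$. Theorem 2 and Lemma 6 bound the ratio by $\rho(\epsilon/2)+\epsilon/2\le1-1/e+\epsilon$. ∎

**Proof of Corollary 3.** Define a controller whose seed consists of a uniform $k\in[T]$ and all the learner's random coins. It runs episode $k$ of the learner from memory contents $\sigma$. Take the instance that Theorem 2 provides for this controller.

Given the coins and all earlier episodes, the learner starts episode $k$ with some particular $\sigma$, and the transitions in that episode are fresh. Its conditional expected return is therefore at most the maximum over $\sigma$. Averaging over $k$ gives
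$$\sum_{k=1}^T\mathbb E\,V^{\pi^k}\le TV^C\le T(\rho(\gamma)+\epsilon)V^*.$$
The claim follows from $V^*\ge(H-1)/2$. ∎

## D Technical Lemmas

**Lemma 6.** *The function $\rho$ is nondecreasing and $1$-Lipschitz on $(0,1]$, and it tends to $1-1/e$ at $0$. If $x_1,\dots,x_J\in[0,\gamma]$ sum to $1$, then*
$$\prod_j(1-x_j)\ge1-\rho(\gamma).$$
*Equality holds when $\lfloor1/\gamma\rfloor$ entries equal $\gamma$ and at most one other entry is nonzero.*

*Proof.* For an integer $q\ge1$ and $\gamma\in[1/(q+1),1/q]$, we have $\rho(\gamma)=1-q\gamma(1-\gamma)^q$, including at both endpoints. The derivative $q(1-\gamma)^{q-1}((q+1)\gamma-1)$ lies in $[0,1]$ on this interval. Also, $\rho(1/q)=1-(1-1/q)^q\to1-1/e$.

If two entries lie strictly between $0$ and $\gamma$, move them apart, keeping their sum fixed, until one reaches $0$ or $\gamma$. This does not increase the product. Repeating the operation leaves $q=\lfloor1/\gamma\rfloor$ entries equal to $\gamma$ and a remainder $1-q\gamma$. The product is then $q\gamma(1-\gamma)^q$. ∎

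The last lemma is a form of the sampling lemma of Feige, Mirrokni and Vondrák [10].

**Lemma 7.** *Let $f$ be monotone and submodular. Fix a set $Y$ and elements $o_1,\dots,o_K$. If a random set $I\subseteq[K]$ contains each index with probability $x$, then*
$$\mathbb E f\big(Y\cup\{o_i\}_{i\in I}\big)\ge(1-x)f(Y)+xf\big(\{o_1,\dots,o_K\}\big).$$

*Proof.* The function $g(I)=f(Y\cup\{o_i\}_{i\in I})$ is submodular, so
$$g(I)-g(\emptyset)\ge\sum_{i\in I}\big(g([i])-g([i-1])\big).$$
Taking expectations gives $\mathbb Eg(I)\ge(1-x)g(\emptyset)+xg([K])$. By monotonicity, $g([K])\ge f(\{o_1,\dots,o_K\})$. ∎
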